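# The Depth of a Regularization Cascade: Three Levels Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularization cascade learns a model as a sum of levels, each fitted with a convex regularizer to what the earlier levels left unexplained. Zweig and Weinshall proposed it for multi-task learning and observed that it outperforms each of its regularizers used alone. We determine how much depth can achieve under squared loss and Gaussian noise. Over all star-shaped model classes in dimension $N$, the largest ratio between the risk of the best cascade and the minimax risk has order $N$ for one level, order $\log N$ for two levels, and constant order for three. Optimizing all levels jointly brings the ratio back to order $N$. The regularizers may depend on the class and may be drawn at random, independently of the responses.

## 1. Introduction

Related tasks tend to share information at several resolutions. In speech recognition, some features matter for every speaker, others for one dialect, and others for one person. The grouping is usually unknown, so the set of plausible models is far from convex.

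The cascade of (Zweig & Weinshall, 2013) approaches this set through a sequence of convex problems. Each level adds a regularized correction to the model and is then frozen. Their experiments show an advantage over single-level learning, and they prefer sequential to joint optimization in order to limit the number of parameters. This raises three questions. Can a cascade do something that no convex regularizer can? Does the sequential order matter? How many levels are needed?

Refitting residuals has a long history in imaging and boosting (Tadmor et al., 2004; Bühlmann & Yu, 2003), where the analysis concerns particular regularizers. Various limitations of a single convex problem are also known (Chatterjee, 2014; Oymak et al., 2015; Celentano & Montanari, 2022; Tan et al., 2026). The benchmark for any method is the minimax risk. It is governed by local entropy (Birgé, 1983), and on star-shaped sets it is attained by tournaments among net points (Prasadan & Neykov, 2024).

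Closest to our work are recent results on Lipschitz networks. Finite 1-Lipschitz data can be approximately interpolated by a long chain of proximal maps in an enlarged space (Goujon, 2026), or represented there through a reflected proximal map (Murari et al., 2026). A cascade has neither reflections nor spare coordinates. Every coordinate it borrows adds noise to the estimate.

The main contribution of this paper is to determine the worst-case cost of every depth, up to universal constants (Section 2). In Section 3 we construct a minimax optimal cascade with three levels, and a two-level cascade that loses a logarithm. In Section 4 we show that shallow cascades cannot do better. Section 5 returns to unknown task hierarchies.

## 2. Regularization cascade and its depth

**Notations** There are $k$ tasks and $n$ features. Task $i$ has a fixed design $X_i$ and responses $X_iw^i+z_i$, where $w^i$ is the $i$'th column of $W\in\mathbb R^{n\times k}$. The noise is independent Gaussian, scaled to unit variance. We stack the mean responses into $\theta=XW$ and project the responses onto the range of $X$, whose dimension is $N$. This gives

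$$y=\theta+z,\qquad z\sim\gamma=\mathcal N(0,I_N),\qquad \theta\in\Theta\subset\mathbb R^N .$$

The risk of an estimator is $\mathbb E\|\hat\theta-\theta\|^2$, and $\mathcal M(\Theta)$ is the minimax risk over all estimators. The set $\Theta$ is *star-shaped* if it contains every segment joining one fixed point of $\Theta$ to its other points. Convex sets are star-shaped, and so are classes defined by sparsity, rank or sharing patterns.

A *regularizer* is a closed proper convex function $\psi$ on $\mathbb R^N$. It acts on weights as the convex function $W\mapsto\psi(XW)$. A set is *$t$-separated* if its pairwise distances are at least $t$. The letters $c,C$ denote positive universal constants.

### 2.1. Cascade algorithm

**Algorithm 1** Regularization cascade (Zweig & Weinshall, 2013), with squared loss and general regularizers

> Input: $y$, $\{\psi^l\}_{l=1}^L$. Output: $\hat\theta^L$.
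> 1. $\hat\theta^0=0$
> 2. for $l=1$ to $L$: $\quad\hat\theta^l=\hat\theta^{l-1}+\operatorname{argmin}_u\ \frac12\|y-\hat\theta^{l-1}-u\|^2+\psi^l(u)$

A level with regularizer $\psi$ transforms the residual by $T_\psi=I-\operatorname{prox}_\psi$. The maps $T_\psi$ are exactly the 1-Lipschitz gradients of convex functions (Moreau, 1965), and we call them *proximal maps*. They are monotone, and $2T_\psi-I$ is 1-Lipschitz. Writing $T_l=T_{\psi^l}$, the error of the cascade is

$$\hat\theta^L-\theta=z-T_L\circ\dots\circ T_1(\theta+z).$$

### 2.2. Depth analysis

Let $\mathcal R_L(\Theta)$ be the infimum, over cascades with $L$ levels, of the worst-case risk on $\Theta$. The regularizers may be random, independently of $y$, and the risk is then averaged over their draw. Define

$$\Gamma_L(N)=\sup_\Theta\ \mathcal R_L(\Theta)/\mathcal M(\Theta),$$

where $\Theta$ ranges over all star-shaped subsets of $\mathbb R^N$ with more than one point, bounded or not.

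**Theorem 1.** *For every $N\ge2$,*

$$cN\le\Gamma_1(N)\le CN,\qquad c\log N\le\Gamma_2(N)\le C\log N,\qquad 1\le\Gamma_L(N)\le C\quad(L\ge3).$$

*Proof.* See Appendix A, which derives it from Theorems 2 and 3 below. □

## 3. Three-level cascade

Let $D\geq1$ be an integer. We say that $\Theta$ has *dimension at most $D$* if, for every $u\ge\sqrt D/4$, a $u$-separated subset of $\Theta$ lying in a ball of radius $2u$ has at most $2^D$ points. A star-shaped set of diameter greater than 1 has this property with $D\le C\mathcal M(\Theta)$.

An ideal cascade sends $q+z$ to the residual $z$, for every point $q$ of a net and every typical noise vector. A monotone map cannot lay different noise clouds on top of each other in this way. It can almost do so if it keeps the clouds apart in a few directions.

We therefore reserve a subspace $V$ of dimension $O(D)$, with orthogonal projection $P$ and $P^\perp=I-P$. A map $b$ records the identity of $q$ in $V$.

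**Algorithm 2** Action of the three levels on the residual

> 1. Write: $\quad q+z\ \mapsto\ b(q)+z$
> 2. Fold: $\quad b(q)+z\ \mapsto\ \frac12Pb(q)+z$
> 3. Erase: $\quad \frac12Pb(q)+z\ \mapsto\ P^\perp z$

The map $Pb$ need not preserve distances. The folding step has slack quadratic in the recorded distance, while the noise it must overcome is roughly linear in the original distance. A power of the distance above $1/2$ is therefore enough. As in (Assouad, 1983), all scales can then share one subspace.

**Theorem 2.** *If $\Theta\subset\mathbb R^N$, $N\ge2$, has dimension at most $D$, then*

$$\mathcal R_3(\Theta)\le CD\qquad\text{and}\qquad\mathcal R_2(\Theta)\le CD\log N .$$

*Proof.* See Appendices B and C. □

## 4. Shallow cascades

Besides one and two levels, we consider the *joint* estimator $\sum_lu_l$. Here $(u_l)$ minimizes $\frac12\|y-\sum_lu_l\|^2+\sum_l\psi^l(u_l)$, and the minimum is assumed to be attained.

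**Theorem 3.** *For every $N\ge2$ there are compact star-shaped sets $\Theta_1,\Theta_2\subset\mathbb R^N$ of dimension at most 12 with the following properties.*

*(a) Every one-level cascade, and every joint estimator with any number of regularizers, has worst-case risk at least $0.49(N-1)$ on $\Theta_1$.*

*(b) For $N\ge C$, every two-level cascade has worst-case risk at least $c\log N$ on $\Theta_2$.*

*Both statements allow random regularizers.*

*Proof.* See Appendix D. □

### 4.1. Discussion

The unregularized fit has risk $N$. On $\Theta_1$, joint optimization improves on it by at most a constant factor, while three sequential levels have bounded risk. Freezing the earlier levels is thus a source of statistical power.

Part (a) is an elementary consequence of monotonicity. Part (b) is harder, because the first level can encode information for the second. We show that the second level cannot hold an unbounded table of local structures, and that the first cannot transmit this table quickly enough.

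The upper bounds are existence results with large constants. Their regularizers depend on the class, the design and the noise level, and we do not claim that they can be evaluated efficiently. For any fixed prior, some deterministic draw attains the bounds in Bayes risk. We leave open whether randomization can be removed in the worst case. The hinge loss and the particular sparse-group regularizers of (Zweig & Weinshall, 2013) are not covered by Theorem 2.

## 5. Unknown hierarchies

Suppose the tasks are the leaves of an unknown binary tree, and $W$ is a sum of at most $s$ terms, $1\le s\le nk$. Each term assigns one feature a common, arbitrary weight in all tasks below one node.

**Corollary 4.** *For arbitrary designs, some three-level cascade satisfies*

$$\mathbb E\sum_{i=1}^k\|X_i(\hat w^i-w^i)\|^2\le C\Big(s\log\frac{2enk}{s}+k\log 2k\Big)$$

*for every such tree and every such $W$.*

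*Proof.* There are at most $(2k)^k$ trees, each with $2k-1$ nodes. Hence $\Theta$ lies in at most $(2k)^k(2enk/s)^s$ subspaces of dimension at most $s$. In each subspace, a ball of radius $2u$ holds at most $5^s$ points that are $u$-separated. Apply Theorem 2. □

Ignorance of the tree adds $O(\log k)$ per task to this bound. The nodes may also carry richer components, such as matrices that are both sparse and of low rank. The class remains star-shaped, so three levels still attain its minimax risk up to a universal constant.

## 6. Summary

We determined the worst-case statistical cost of each cascade depth. Three levels match the minimax rate of every star-shaped class. Two levels can lose a logarithm of the dimension and no more, while one level or joint optimization can lose the whole dimension.

# Appendix: Supplementary material

## A. Tools and proof of Theorem 1

**Counting.** Let $\Theta$ have dimension at most $D$, and let $Q\subset\Theta$ be $t$-separated with $t\ge\sqrt D$. For every center $x$, every $\rho\ge1$ and every $q\in Q$,

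$$|Q\cap B(x,\rho t)|\le(4\rho)^D,\qquad \sum_{q'\in Q\setminus\{q\}}\Big(\frac t{\|q'-q\|}\Big)^{2D}\le16^D. \tag{1}$$

Indeed, for $u\ge\sqrt D/4$, the part of $\Theta$ in a ball of radius $2u$ is covered by $2^D$ open balls of radius $u$. After $\lceil\log_22\rho\rceil$ halvings the radius lies in $(t/4,t/2]$, and each ball holds at most one point of $Q$. This proves the first bound. Summing over dyadic shells gives $\sum_{j\ge0}(8\cdot2^j)^D4^{-jD}\le16^D$, which is the second.

**Lemma 5.** *Let $T$ be 1-Lipschitz, and suppose $T(q+z')=P^\perp z'$ for all $z'$ in a closed set $Z$. Then*

$$\mathbb E\|T(\theta+z)-z\|^2\le3\big(\|\theta-q\|^2+8\log(1/\gamma(Z))+\dim V\big).$$

*Proof.* Comparing $z$ with its nearest point in $Z$ gives

$$\|T(\theta+z)-z\|\le\|\theta-q\|+2\operatorname{dist}(z,Z)+\|Pz\|.$$

The inequality $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ of (Talagrand, 1996), applied to $\nu=\gamma(\cdot\mid Z)$, gives $\mathbb E\operatorname{dist}^2(z,Z)\le2\log(1/\gamma(Z))$. □

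The next lemma is the standard convex interpolation argument; compare (Wells, 1973; Taylor et al., 2017). For a pair $q,q'$ we write $\Delta a=a_{q'}-a_q$, and likewise for other quantities.

**Lemma 6.** *Given countably many triples $(a_q,b_q,c_q)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$, define the slack $S(q,q')=\Delta c-\langle b_q,\Delta a\rangle$. Let $\psi$ be the supremum of the affine functions that are at most $c_q$ at $a_q$ for all $q$. If a pair $(q,z)$ satisfies*

$$\langle z,\Delta a\rangle\le S(q,q')\quad\text{for all }q', \tag{2}$$

*then $\psi$ is a regularizer and $T_\psi(a_q+b_q+z)=b_q+z$.*

*Proof.* By (2), the function $u\mapsto c_q+\langle b_q+z,u-a_q\rangle$ takes part in the supremum. Since $\psi(a_q)\le c_q$, we get $b_q+z\in\partial\psi(a_q)$. Hence $\operatorname{prox}_\psi(a_q+b_q+z)=a_q$. □

We twice use the following special case. Given points $q$, vectors $g_q$ and numbers $h_q$, take

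$$a_q=\tfrac q2-g_q,\qquad b_q=\tfrac q2+g_q,\qquad c_q=\tfrac18\|q\|^2-\tfrac12\|g_q\|^2-\tfrac12\langle q,g_q\rangle+h_q .$$

Expanding gives

$$S(q,q')=\tfrac18\|\Delta q\|^2-\tfrac12\|\Delta g\|^2+\Delta h-\tfrac12\langle g_q+g_{q'},\Delta q\rangle. \tag{3}$$

The conjugate of $\psi$ is the countable supremum $\sup_q(\langle\cdot,a_q\rangle-c_q)$, so the random regularizers below are measurable.

*Proof of Theorem 1.* Randomization does not lower the minimax risk, by Jensen's inequality, so $\Gamma_L\ge1$. Also $\mathcal R_L$ is nonincreasing in $L$, since the convex indicator of $\{0\}$ is an idle level.

Two points of $\Theta$ at distance $\delta\le1$ force $\mathcal M\ge c\delta^2$, by the two-point testing bound. If $\Theta$ has diameter at most 1, the convex indicator of one of its points therefore gives risk at most $C\mathcal M$. Otherwise $\Theta$ contains a segment of length $1/2$, so $\mathcal M\ge c$. The choice $\psi=0$ then gives $\mathcal R_1\le N\le CN\mathcal M$.

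In this second case put $u_0=4\sqrt{\mathcal M}$. Consider $\nu$ points of $\Theta$ that are $u_0$-separated and lie in a ball of radius $2u_0$. An estimator with risk at most $2\mathcal M$ identifies each of them with probability at least $1/2$. Fano's inequality gives $\frac12\log\nu\le2u_0^2+\log2$, so $\nu\le4e^{64\mathcal M}$.

Shrinking toward the center of the star extends this bound to every separation $u\ge u_0$. Thus $\Theta$ has dimension at most $D=\lceil256\mathcal M\rceil+2\le C\mathcal M$, and Theorem 2 gives the upper bounds.

By Theorem 2, the sets in Theorem 3 have $\mathcal M\le C$. This gives the lower bounds, with bounded $N$ covered by $\Gamma_L\ge1$. □

## B. Proof of Theorem 2: three levels

Let $d=C_0D$, where $C_0$ is a large universal integer. If $N\le d$, the unregularized fit suffices. Otherwise fix any $d$-dimensional subspace $V$.

### B.1. A single scale

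We use a Gaussian kernel at each scale, as in (Bartal et al., 2011; Gottlieb & Krauthgamer, 2011). Here the embedding must also come from a gradient field.

**Lemma 7.** *For $t\ge80\sqrt D$ there is a random $\frac12$-Lipschitz gradient field $g$ on $\mathbb R^N$, with $\|g\|\le3t$ everywhere, such that*

$$\Pr\big(\|P(g(x')-g(x))-w\|\le t/80\big)\le10^{-120D}$$

*for all $w\in V$ and all $x,x'\in\Theta$ with $\|x'-x\|\ge2t$.*

*Proof.* Let $Q$ be a maximal $(t/80)$-separated subset of $\Theta$. Let $(F_q)_{q\in Q}$ be a centered Gaussian process with values in $V$. Its $d$ coordinates are independent, each with covariance $\frac{t^2}{64d}\exp(-\|q-q'\|^2/2t^2)$.

Call $q$ *regular* if $\|F_q\|\le t/4$ and every other $q'\in Q$ within distance $4t$ satisfies

$$\|\Delta F\|\le\tfrac14\|\Delta q\|,\qquad|\langle F_q,\Delta q\rangle|\le\tfrac1{16}\|\Delta q\|^2. \tag{4}$$

Each norm condition fails with probability at most $\Pr(\chi_d^2>4d)\le e^{-cd}$. Each inner product condition fails with probability at most $2\exp(-d\|\Delta q\|^2/8t^2)\le2e^{-cd}$. By (1) there are at most $1280^D$ points to check, so $q$ is irregular with probability at most $C^De^{-cd}$.

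Set $g_q=F_q$ at regular points. Set $g_q=0$ at all rational points of $\mathbb R^N$ farther than $4t$ from the regular set, and take every $h_q=0$. The bounds (4), with $g$ in place of $F$, hold for all pairs of these points. For pairs farther apart than $4t$, they follow from $\|g_q\|\le t/4$.

By (3), the slack is at least $\|\Delta q\|^2/32$. Lemma 6 with $z=0$ shows that $g(y)=T_\psi(y)-y/2$ takes the prescribed values. It is a $\frac12$-Lipschitz gradient field. It vanishes beyond distance $4t$ from the regular set, and has norm at most $t/4+2t$ elsewhere.

Let $q,q'\in Q$ lie within $t/80$ of $x,x'$. If both are regular, the event in the lemma implies $\|\Delta F-w\|\le t/40$. Since $\|\Delta q\|\ge t$, the vector $\Delta F$ is isotropic Gaussian in $V$ with $\mathbb E\|\Delta F\|^2\ge t^2/100$. The Gaussian measure of a ball is largest when it is centered, so the last event has probability at most $\Pr(\chi^2_d\le d/16)\le e^{-cd}$.

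The total probability is at most $C^De^{-cd}$, with $c,C$ independent of $C_0$. A sufficiently large $C_0$ completes the proof. □

### B.2. All scales

Let $r=C_1\sqrt D$, where $C_1\ge160$ is fixed below. Take independent fields $g_i$ from Lemma 7 at scales $t_i=10^{4i}r/2$, $i\ge0$. With $w_i=10^{-i}/4$, define

$$g=\sum_{i\ge0}w_i\,(g_i-g_i(0)),\qquad b(x)=x/2+g(x).$$

The series converges locally uniformly, so $g=\nabla h$ for some $h$. The field $g$ is $\frac14$-Lipschitz.

Call a pair $x,x'\in\Theta$ at distance $\rho r$, $\rho\ge1$, *resolved* if $\|P\Delta b\|>10^{-9}r\rho^{5/8}$. We claim that

$$\Pr(\text{the pair is not resolved})\le(10\rho)^{-4D}. \tag{5}$$

Choose $j$ with $10^{4j}\le\rho<10^{4j+4}$. Put $m=\lfloor5j/6\rfloor$ and $\alpha_i=w_it_i=10^{3i}r/8$. An unresolved pair has $\|P\Delta b\|\le\alpha_m/160$.

The terms of $\Delta g$ with index below $i$ have total norm at most $6\alpha_i/999<\alpha_i/160$. So for every $i$ with $m\le i\le j$, an unresolved pair satisfies

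$$\Big\|P\Big(\tfrac12\Delta x+\sum_{i'\ge i}w_{i'}\Delta g_{i'}\Big)\Big\|\le\frac{\alpha_i}{80}.$$

Given $(g_{i'})_{i'>i}$, this event has probability at most $10^{-120D}$ by Lemma 7. There are at least $(j+1)/6$ such indices. The intersection thus has probability at most $10^{-20D(j+1)}\le(10\rho)^{-4D}$, proving (5).

Let $Q_0$ be a maximal $r$-separated subset of $\Theta$, and $Q_{j+1}$ a maximal $2^{j+1}r$-separated subset of $Q_j$. Every $\theta\in\Theta$ lies within $2^{j+1}r$ of $Q_j$.

Keep a point $q$ if, for some $j$, it belongs to $Q_j$ and is resolved from all other points of $Q_j$. Let $Q$ be the set of kept points. Since the nets are nested, every pair in $Q$ is resolved.

By (1) and (5), a given point of $Q_j$ is discarded with probability at most $10^{-4D}2^{-4jD}16^D\le16^{-j}$. Hence $Q$ is almost surely nonempty, and every $\theta\in\Theta$ satisfies

$$\mathbb E\operatorname{dist}^2(\theta,Q)\le4r^2+\sum_{j\ge0}4^{j+2}r^2\,16^{-j}\le26r^2. \tag{6}$$

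### B.3. The regularizers

Consider distinct $q,q'\in Q$ at distance $\rho r$.

*Write.* Apply Lemma 6 in the form (3), with $g_q=g(q)$ and $h_q=h(q)$, so that $b_q=b(q)$. On $[0,1]$, the trapezoid rule has error at most a quarter of the integrand's Lipschitz constant. Therefore

$$|\Delta h-\tfrac12\langle g_q+g_{q'},\Delta q\rangle|\le\|\Delta q\|^2/16 .$$

The slack is at least $\rho^2r^2/32$, and $\|\Delta a\|\le\rho r$.

*Fold.* Apply Lemma 6 to the triples

$$a'_q=b_q-\tfrac12Pb_q,\qquad b'_q=\tfrac12Pb_q,\qquad c'_q=\tfrac18\|Pb_q\|^2 .$$

The slack equals $\frac18\|P\Delta b\|^2$, which is at least $cr^2\rho^{5/4}$ because the pair is resolved. Also $\|\Delta a'\|\le\|\Delta b\|\le\rho r$.

*Erase.* Let $\psi^3$ be the convex indicator of $V$, so that $T_3=P^\perp$.

Let $Z_q$ be the set of $z$ satisfying (2) at $q$ for both of the first two levels. Each constraint fails with Gaussian probability at most $\exp(-cr^2\sqrt\rho)$. Since $\sqrt\rho\ge1+\frac12\log\rho$, this is at most $e^{-5D}\rho^{-2D}$ when $C_1$ is large. By (1),

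$$\gamma(Z_q)\ge1-2e^{-5D}16^D\ge\tfrac12 .$$

For $z\in Z_q$ the levels act as in Algorithm 2, so $T_3T_2T_1(q+z)=P^\perp z$. Apply Lemma 5 at the kept point nearest to $\theta$, and average over the regularizers using (6). The risk is at most $3(26r^2+8\log2+d)\le CD$. □

## C. Proof of Theorem 2: two levels

Let $d=20D$. We may assume $N>d$, since otherwise the unregularized fit suffices. Put $\Lambda=N^{10}$ and $\eta=N^{-2}$, and let $Q$ be a maximal $\sqrt D$-separated subset of $\Theta$.

**Separating distant points.** Choose $V$ uniformly among $d$-dimensional subspaces. By (Dasgupta & Gupta, 2003, Lemma 2.2), for $x\ne0$ and $\beta<1$,

$$\Pr\big(\|Px\|^2\le\beta\tfrac dN\|x\|^2\big)\le(e\beta)^{d/2}.$$

For $\|x\|\ge\Lambda$, it follows that $\Pr(\|Px\|\le\|x\|^{3/4})\le\|x\|^{-4D}$.

Tile $V$ by a uniformly shifted grid of cubes of side $\Lambda$. Let $m_q$ be the center of the cube containing $Pq$. Keep $q\in Q$ if both conditions below hold:

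- $\|P\Delta q\|>\|\Delta q\|^{3/4}$ for every $q'\in Q$ with $\|\Delta q\|\ge\Lambda$;
- each grid coordinate of $Pq-m_q$ has absolute value at most $(\frac12-\eta)\Lambda$.

By (1), a given point is discarded with probability at most $16^DN^{-20D}+2\eta d\le3/N$.

For kept points $q,q'$, put $\mu=\max(\Lambda,\|\Delta m\|)$. Then $\|P\Delta q\|\le2\sqrt N\mu$, so

$$\|\Delta q\|\le3N\mu^{4/3}. \tag{7}$$

By (1), each cube is therefore assigned at most $N^{16D}$ kept points.

**Inside one cube.** We use a power diagram with cells of equal mass (Aurenhammer et al., 1998). If the cube has $\nu$ kept points, choose numbers $e_q$ minimizing

$$\mathbb E\Big[\max_q(\langle z,q\rangle-e_q)\ \Big|\ \|z\|\le2\sqrt N\Big]+\frac1\nu\sum_qe_q .$$

This convex function is differentiable, since ties have probability zero. It is unchanged by adding a constant to all $e_q$, and is coercive modulo constants. Its gradient vanishes at a minimizer, so the sets

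$$Z_q=\{z:\ \|z\|\le2\sqrt N,\ \ \langle z,\Delta q\rangle\le\Delta e\text{ for all kept }q'\text{ in the cube}\}$$

have equal Gaussian measure, which is at least $1/(2\nu)$. As these sets are nonempty, $|\Delta e|\le2\sqrt N\|\Delta q\|$ within the cube. Using (7), normalize so that $0\le e_q\le6N^{3/2}\Lambda^{4/3}$.

**Joining the cubes.** For the first level, apply Lemma 6 to all kept points with

$$a_q=q-\eta m_q,\qquad b_q=\eta m_q,\qquad c_q=e_q+\eta\langle m_q,a_q\rangle-\tfrac12\eta(1-\eta)\|m_q\|^2 .$$

If no point is kept, use any regularizer. The slack is

$$S(q,q')=\Delta e+\eta\langle\Delta m,q'-m_{q'}\rangle+\tfrac12\eta(1-\eta)\|\Delta m\|^2\ \ge\ \Delta e+\tfrac12\eta^2\|\Delta m\|^2 .$$

The inequality uses the second keeping condition and the fact that the grid coordinates of $\Delta m$ are multiples of $\Lambda$.

Let $z\in Z_q$. Within the cube of $q$, condition (2) holds by the definition of $Z_q$. For $q'$ in another cube, $\mu=\|\Delta m\|\ge N^{10}$. Since $N>20$, (7) gives

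$$\langle z,\Delta a\rangle-\Delta e\le14N^{3/2}\mu^{4/3}\le\tfrac12\eta^2\mu^2 .$$

Thus (2) holds for all $q'$, and $T_1(q+z)=\eta m_q+z$.

Take $\psi^2(u)=2\sqrt N\|P^\perp u\|$. Then $T_2$ is the projection onto the ball of radius $2\sqrt N$ in $V^\perp$, and $T_2T_1(q+z)=P^\perp z$ on $Z_q$.

Given $\theta$, fix its nearest point $q\in Q$. If $q$ is kept, Lemma 5 bounds the risk by $CD\log N$. If $q$ is discarded, the risk is at most $\mathbb E(\|z\|+2\sqrt N)^2\le9N$, and this happens with probability at most $3/N$. □

## D. Proof of Theorem 3

### D.1. The hard sets

For orthonormal vectors $U=(u_1,\dots,u_J)$ orthogonal to the last basis vector $e_N$, define the *cube*

$$H_U=\Big\{\sum_{j=1}^J\epsilon_j4^ju_j:\ \epsilon\in\{\pm1\}^J\Big\}.$$

Put $A=4^{J+1}$, so that $H_U$ lies within $A/3$ of the origin. A *chain* is a set $H=\bigcup_{i=0}^{K-1}(iAe_1+H_{U_i})$.

A $t$-separated subset of a chain with diameter at most $20t$ has at most 168 points. To see this, note that two points of one cube whose last differing sign has index $j$ are at distance between $2\cdot4^j$ and $3\cdot4^j$. At most three such indices can occur, so each cube contributes at most 8 points. If $t\le A$, at most 21 cubes are involved. If $t>A$, each cube contributes at most one point, and the centers involved are $(t/3)$-separated in an interval of length $21t$.

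With $h=\max_{x\in H}\|x\|$, define the compact star-shaped set

$$\Theta_H=\{\lambda(x+he_N):\ x\in H,\ 0\le\lambda\le1\}.$$

Consider a $u$-separated subset of $\Theta_H$ in a ball of radius $2u$. Split it into 16 groups, in each of which the last coordinate varies by at most $u/4$. Move each point along its ray to the greatest height in its group, a distance of at most $\sqrt2u/4$.

Each group is now $(u/4)$-separated, has diameter at most $5u$, and lies in a scaled translate of $H$. The subset thus has at most $16\cdot168<2^{12}$ points, and $\Theta_H$ has dimension at most 12.

The set $\Theta_H$ contains a translate of $H$, and translating the argument preserves both proximal maps and monotone maps. It therefore suffices to bound the *average* risk on $H$ from below for every deterministic choice of regularizers. Such a bound also covers random regularizers.

### D.2. One level and joint optimization

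The residual $T$ of one level is monotone. So is the residual of a joint estimator. Indeed, optimality gives $T(y)\in\partial\psi^l(u_l)$ for every $l$, and summing the monotonicity inequalities of these subdifferentials yields $\langle\Delta T,\Delta y-\Delta T\rangle\ge0$.

Take a single cube with $J=N-1$ and $u_j=e_j$, and draw $\theta$ uniformly from it. Condition on all coordinates of $\theta$ and $z$ except the $j$'th. The $j$'th coordinate of $T(y)$ is then a nondecreasing function $\varphi(y_j)$.

For $0\le s\le4$, the outcomes $(\theta_j,z_j)=(4^j,-s)$ and $(-4^j,s)$ have equal density. The corresponding values of $(T(y)-z)_j$ are $\varphi(4^j-s)+s$ and $\varphi(s-4^j)-s$. They differ by at least $2s$, so their squares sum to at least $2s^2$. Each coordinate thus contributes risk at least

$$\int_0^4s^2\,\frac{e^{-s^2/2}}{\sqrt{2\pi}}\,ds>0.49 .$$

This proves part (a). □

### D.3. What the first of two levels must do

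For a two-level cascade, let $R(\theta)$ be its risk at $\theta$. Put $b(\theta)=\mathbb ET_1(\theta+z)$ and $\pi=I-T_2$. The map $b$ is monotone and 1-Lipschitz.

**Lemma 8.** *For every $\theta$,*

$$\mathbb E\|\pi(b(\theta)+z)-b(\theta)\|^2\le9R(\theta). \tag{8}$$

*If $\theta$ is uniform on a translate of $H_U$, with signs $\epsilon$, and $v=\sum_j\epsilon_ju_j$, then*

$$\mathbb E\langle b(\theta),v\rangle\ge J-3\sqrt{J\,\mathbb ER(\theta)}. \tag{9}$$

*Proof.* Fix $\theta$, and let $f(z)=z-T_1(\theta+z)$ and $F(z)=z-T_2T_1(\theta+z)$. Almost everywhere, $B=\nabla f$ is symmetric with $0\preceq B\preceq I$. Since $T_2$ is 1-Lipschitz, every unit vector $u$ satisfies

$$u^\top\nabla F\,u\ge1-\|(I-B)u\|\ge\tfrac12\big(1-\|(I-B)u\|^2\big)\ge\tfrac12u^\top Bu .$$

Write Cov and Var for sums over coordinates. For Lipschitz maps, the Gaussian covariance identity (Houdré et al., 1998) states that

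$$\operatorname{Cov}(f,F)=\int_0^1\mathbb E\operatorname{tr}\big(\nabla f(z)^\top\nabla F(z_s)\big)\,ds,\qquad z_s=sz+\sqrt{1-s^2}\,z',$$

where $z'$ is an independent copy of $z$. Because $B(z)\succeq0$, the integrand is at least $\frac12\mathbb E\operatorname{tr}(B(z)B(z_s))$. Hence $\operatorname{Cov}(f,F)\ge\frac12\operatorname{Var}f$, and Cauchy–Schwarz gives

$$\mathbb E\|T_1(\theta+z)-z-b(\theta)\|^2=\operatorname{Var}f\le4\operatorname{Var}F\le4R(\theta).$$

Now (8) follows from the triangle inequality and the Lipschitz property of $T_2$.

For a unit vector $u$, let $\sigma_u^2=\operatorname{Var}\langle f,u\rangle$. The density of $\mathcal N(-u,I)$ with respect to $\gamma$ has variance $e-1$. Consequently

$$\langle b(\theta)-b(\theta-u),u\rangle=1+\langle\mathbb Ef(z-u)-\mathbb Ef(z),u\rangle\ge1-\sqrt{e-1}\,\sigma_u .$$

Take $u=\epsilon_ju_j$. By monotonicity, $\langle b(\theta-u),u\rangle\ge\langle b(\theta-4^ju),u\rangle$. The right side has mean zero, since $\theta-4^ju$ does not depend on $\epsilon_j$. Summing over $j$ and using $\sum_j\sigma_{u_j}^2\le4R(\theta)$ proves (9). □

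### D.4. The second level along a long chain

Let $J=\lfloor\frac15\log_4N\rfloor$ and $\ell=\lfloor(N-1)/J\rfloor$, with $N$ large. Fix $J$ disjoint blocks of $\ell$ coordinates among the first $N-1$. Let $\mathcal U$ be the finite set of tuples $U$ in which $u_j$ has entries $\pm\ell^{-1/2}$ on block $j$ and vanishes elsewhere.

Given a sequence $\omega=(U_0,U_1,\dots)$ and a cascade, let $r_i$ be the average risk on $iAe_1+H_{U_i}$, and let $x_i=T_1(iAe_1)$. Call $\omega$ *normal* if, for every $M$, each word of length $M$ occurs with limiting frequency $|\mathcal U|^{-M}$.

**Lemma 9.** *Suppose that every finite chain over $\mathcal U$ admits a two-level cascade with average risk at most $R$. Then there are a normal sequence, a two-level cascade, a subspace $E$ and a number $\rho$ such that:*

*(i) $\lim_K\frac1K\sum_{i<K}r_i\le R$;*

*(ii) $T_2(\cdot+x)=T_2$ for all $x\in E$;*

*(iii) the indices $i$ with $\operatorname{dist}(x_i,E)\le\rho$ have lower density greater than $1/2$.*

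*Proof.* Replacing $(T_1,T_2)$ by $(T_1-x,\,T_2(\cdot+x))$ preserves their composition, so we may require $T_1(0)=0$. Let $\Omega$ be the Polish space of such triples $\xi=(\omega,T_1,T_2)$, with the product topology on sequences and locally uniform convergence of maps. Define the continuous shift

$$\tau\xi=\big((U_1,U_2,\dots),\ T_1(\cdot+Ae_1)-x_1,\ T_2(\cdot+x_1)\big).$$

Then $r_0(\tau^i\xi)=r_i(\xi)$, and the last component of $\tau^i\xi$ is $T_2(\cdot+x_i)$. The function $r_0$ is continuous. Its sublevel sets are compact by Arzelà–Ascoli, because $\|T_2(0)\|\le\sqrt{r_0}+2\sqrt N+A$.

Draw a uniform word of length $K$, extend it arbitrarily, and attach the cascade given by the hypothesis. Apply $\tau^i$ with $i$ uniform in $\{0,\dots,K-1\}$, and call the resulting law $\mu_K$.

Since $\int r_0\,d\mu_K\le R$, these laws are tight. Any weak limit $\mu$ as $K\to\infty$ is $\tau$-invariant and satisfies $\int r_0\,d\mu\le R$. Under $\mu$, the letters of $\omega$ are independent and uniform.

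Let $E(\xi)$ be the largest subspace along which $T_2$ is invariant. It is unchanged by $\tau$. Its dimension is upper semicontinuous, hence measurable. By Lusin's theorem there are increasing compact sets $\mathcal C_m$, with $\mu(\mathcal C_m)\to1$, such that the restriction of $\dim E$ to each is continuous.

By Birkhoff's theorem, almost every $\xi$ has a normal sequence and a limiting average of $r_i$. Its frequencies of visits to $\mathcal C_m$ also exist and increase to 1. The limiting average has mean at most $R$, so we can fix such a $\xi$ satisfying (i). Choose $m$ with visit frequency above $1/2$, and put $E=E(\xi)$.

It remains to show that $\operatorname{dist}(x_i,E)$ is bounded over visits to $\mathcal C_m$. Suppose not, and let $x_i'$ be the component of $x_i$ orthogonal to $E$. Along a subsequence of visits,

$$\|x_i'\|\to\infty,\qquad x_i'/\|x_i'\|\to u\perp E,\qquad \tau^i\xi\to\xi'\in\mathcal C_m .$$

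The last component of $\xi'$ is $T'=\lim T_2(\cdot+x_i')$. For fixed $y,y'$, monotonicity gives

$$\langle T_2(y+x_i')-T_2(y'),\ y+x_i'-y'\rangle\ge0 .$$

Dividing by $\|x_i'\|$ and passing to the limit yields $\langle T'(y),u\rangle\ge\langle T_2(y'),u\rangle$. Every value of $T'$ is a limit of values of $T_2$, so $\langle T',u\rangle$ is constant.

Since $T'$ is a gradient, it is invariant along $u$. It is also invariant along $E$. Thus $\dim E(\xi')>\dim E$, contradicting continuity on $\mathcal C_m$. □

### D.5. The information bound

We show that the hypothesis of Lemma 9 fails for $R=J/120$ when $N$ is large. Some finite chain then has average risk above $J/120$ for every two-level cascade, which proves part (b).

Suppose that the hypothesis holds, and take the objects given by the lemma. Fix $M$, and then take $K$ large. Draw $\kappa$ uniformly from the indices below $K$ with $\operatorname{dist}(x_\kappa,E)\le\rho$. There are at least $K/2$ of them.

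By normality, each value of $(U_{\kappa+1},\dots,U_{\kappa+M})$ has probability at most $3|\mathcal U|^{-M}$. By (i),

$$\mathbb Er_{\kappa+i}\le R':=3R=J/40\qquad(1\le i\le M).$$

For each $1\le i\le M$, use fresh uniform signs to draw a point $\theta_i$ from cube $\kappa+i$, and let $v_i$ be its vector from Lemma 8. The law of $v=(v_1,\dots,v_M)$ has density at most 3 with respect to the uniform law on $\{\pm\ell^{-1/2}\}^{\ell JM}$.

Let $x_*$ be the projection of $x_\kappa$ onto $E$. With independent standard Gaussian vectors $z_i$, put

$$\beta_i=b(\theta_i)-x_*,\qquad Y_i=\beta_i+z_i,\qquad \Phi_i=\pi(Y_i)-\pi(Y_{i-1})\quad(i\ge2).$$

By (ii) and (8), $\mathbb E\|\pi(Y_i)-\beta_i\|^2\le9R'\le9A^2$. Since $T_1$ and $b$ are 1-Lipschitz, $\|\beta_i-\beta_{i-1}\|\le2A$ and $\|\beta_1\|\le\rho+2A+\sqrt N$. Hence, for $i\ge2$,

$$\mathbb E\|\beta_i-\pi(Y_{i-1})\|^2\le25A^2,\qquad\mathbb E\|\Phi_i\|^2\le64A^2 .$$

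**The observations are correlated with $v$.** The vector $v_i$ has norm $\sqrt J$, and has mean zero given $\kappa$ and $Y_{i-1}$. Therefore (8) and (9) give

$$\mathbb E\langle\Phi_i,v_i\rangle=\mathbb E\langle b(\theta_i),v_i\rangle+\mathbb E\langle\pi(Y_i)-\beta_i,v_i\rangle\ge J-6\sqrt{JR'}\ge J/20. \tag{10}$$

**The observations carry little information.** Compare the law of $Y=(Y_1,\dots,Y_M)$, given $\kappa$ and the signs, with a fixed reference chain. In that chain $Y_1\sim\mathcal N(0,I)$, and $Y_i\sim\mathcal N(\pi(Y_{i-1}),I)$ given the past. The chain rule bounds the mutual information by

$$I(v;Y)\le\tfrac12\mathbb E\|\beta_1\|^2+\tfrac12\sum_{i\ge2}\mathbb E\|\beta_i-\pi(Y_{i-1})\|^2 .$$

Consequently

$$\mathcal I:=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(v\mid Y)\,\|\,\text{uniform}\big)\le I(v;Y)+\log3\le\tfrac{25}2A^2M+O(1),$$

where the $O(1)$ term does not depend on $M$.

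Under the uniform law, $\mathbb Ee^{\langle a,v\rangle}\le e^{\|a\|^2/2\ell}$ for every fixed $a$. Apply the variational formula for relative entropy conditionally on $Y$. For every $\lambda>0$,

$$\lambda\sum_{i\ge2}\mathbb E\langle\Phi_i,v_i\rangle\le\mathcal I+\frac{\lambda^2}{2\ell}\sum_{i\ge2}\mathbb E\|\Phi_i\|^2 .$$

Optimize $\lambda$, divide by $M$, and let $M\to\infty$. Together with (10), this gives

$$J/20\le40A^2/\sqrt\ell .$$

But $A\le4N^{1/5}$ and $\ell\ge N/(2J)$, so the right side tends to zero as $N\to\infty$. This contradiction proves part (b). □
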